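# The Burn-In of Piecewise Convex Optimization: Tight Query Bounds for Capped-ℓ¹ and Indicator Penalties in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li (2023) minimize a smooth convex loss plus a separable piecewise convex penalty. Their $O(1/k^2)$ rate starts after an unspecified finite burn-in, once every coordinate has reached its final convex piece. We determine how short any randomized method can make this burn-in. Fix the penalty and sufficiently large bounds on the level-set radius and the initial gap. Let the smoothness constant $L$ be large, and let the dimension $d$ be at least a fixed polynomial in $L$. Then the optimal burn-in is $\Theta(dL^2)$ queries for the capped-$\ell^1$ penalty and $\Theta(d\sqrt L)$ queries for the indicator penalty. The capped-$\ell^1$ lower bound holds for objectives with a single critical point, even if the goal is only to halve the optimality gap. The indicator lower bound holds under all the assumptions of Yang and Li. For capped-$\ell^1$, adding their nonvanishing-gradient assumption reduces the burn-in to two queries.

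## 1 INTRODUCTION

Many estimators in sparse learning are defined by a problem of the form

$$\min_{x\in\mathbb R^d}F(x)=g(x)+\sum_{i=1}^d f(x_i),\tag{1}$$

where $g$ is smooth and convex and $f$ is piecewise convex. Once the convex piece of every coordinate is known, (1) is a convex problem. This paper asks what it costs to find the pieces.

**Definition 1.1.** A lower semicontinuous $f:\mathbb R\to\mathbb R$ is *piecewise convex* if $\mathbb R$ is partitioned into consecutive intervals $\mathcal R_1,\dots,\mathcal R_M$, possibly single points, on each of which $f$ is convex and Lipschitz. The common endpoint of $\mathcal R_m$ and $\mathcal R_{m+1}$ is $q_m$. For $\mathbf m\in[M]^d$, the set $\prod_i\mathcal R_{m_i}$ is a *cell*, and $P(x)$ is the index of the cell containing $x$.

Let $\bar f_m$ be the continuous extension of $f|_{\mathcal R_m}$ to the closure of $\mathcal R_m$, with value $+\infty$ elsewhere. Put

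$$F_{\mathbf m}(x)=g(x)+\sum_i\bar f_{m_i}(x_i),\qquad F^*_{\mathbf m}=\inf F_{\mathbf m}.$$

Each $F_{\mathbf m}$ is closed and convex. Lower semicontinuity gives $f=\min_m\bar f_m$, so $F=\min_{\mathbf m}F_{\mathbf m}$.

**Example 1.2.** Let $\lambda,b>0$. The capped-$\ell^1$ penalty $\lambda\min\{|t|,b\}$ has pieces $(-\infty,-b]$, $(-b,b]$ and $(b,\infty)$. The indicator penalty $\lambda\mathbb 1\{t<b\}$ has pieces $(-\infty,b)$ and $[b,\infty)$.

### 1.1 Main Assumption

We work in the setting of Yang and Li (2023), and give names to two quantities that coercivity makes finite.

**Assumption 1.**

(a) $g$ is convex, $\nabla g$ is $L$-Lipschitz, and $F$ is coercive.

(b) The starting point $x^{(0)}$ satisfies $F(x^{(0)})-\inf F\le\Delta$. Every $x$ with $F(x)\le F(x^{(0)})$ satisfies $\|x-x^{(0)}\|\le R$.

(c) $f$ is piecewise convex, and each $q_m$ is a jump or a kink. At a *jump*, $|\bar f_m(q_m)-\bar f_{m+1}(q_m)|\ge J>0$. At a *kink*, both pieces have positive length, $f$ is continuous, and its one-sided derivatives satisfy $f'_-(q_m)-f'_+(q_m)\ge C>0$.

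Yang and Li also impose a nonvanishing-gradient condition. Applied to both pieces that meet at a kink, it implies the following assumption, which we use only in Proposition 4.7.

**Assumption 2.** For every kink $q$ and every $i$, neither $\partial_ig+f'_-(q)$ nor $\partial_ig+f'_+(q)$ vanishes anywhere on the hyperplane $\{x_i=q\}$.

A method knows $f$, $x^{(0)}$ and the parameters. It may be randomized and may query any point. A *query* at $x$ returns $g(x)$ and $\nabla g(x)$. Our lower bounds hold for every *local oracle*, meaning one that gives the same answer for two losses that agree near $x$.

**Definition 1.3.** The *optimal burn-in* is the least $k_0$ for which some method does the following on every instance satisfying Assumption 1. After at most $k_0$ queries, with probability at least $1/2$, it outputs a point in the same cell as a critical point $x^*$ with $F(x^*)\le F(x^{(0)})$.

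### 1.2 Main Results and Contributions

Theorem 4.4 of Yang and Li states that their Projective Proximal Gradient Descent (PPGD) stays in one cell after finitely many iterations and then converges at rate $O(1/k^2)$. It does not bound the number of those iterations. We determine the best bound available to any method.

1. **Capped-$\ell^1$.** Suppose $R\ge3b$, $\Delta\le\lambda b$, $L$ is sufficiently large, and $d\ge(LR/\lambda)^5$. The optimal burn-in is
$$\Theta\Big(d\cdot\frac{L\Delta}{\lambda^2}\cdot\frac{LR}{\lambda}\Big).$$
The three factors are the number of neighbouring cells, the number of cell changes, and the cost of one accelerated convex solve. The lower bound (Theorem 4.4) shows that they must multiply. It holds even when $F$ has one critical point and the task is to halve a gap of order $\Delta$. With a convex penalty, that task takes $O(\sqrt{LR^2/\Delta})$ queries in any dimension.

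2. **Indicator penalty.** Suppose $R\ge3b$, $\Delta=2\lambda$, $L$ is sufficiently large, and $d\ge(LR^2/\lambda)^{5/2}$. The optimal burn-in is $\Theta(d\sqrt{LR^2/\lambda})$, with the lower bound in Theorem 4.5. This penalty has no kinks, so Assumption 2 is vacuous. Thus no method has a dimension-free burn-in under the hypotheses of Yang and Li.

3. **Upper bounds.** A search over neighbouring cells attains both bounds (Theorem 4.6). It needs only Assumption 1 and identifies the cell of an exact local minimizer. If $f$ is continuous and Assumption 2 also holds, $M-1$ nonadaptive queries suffice (Proposition 4.7).

Most earlier results on finite identification require a nondegenerate solution (Hare and Lewis, 2004; Liang et al., 2017). The closest quantitative work is that of Nutini et al. (2019). They bound the identification time of proximal gradient descent for a strongly convex loss and a convex separable penalty, in terms of a nondegeneracy margin. Recent results replace nondegeneracy by a growth condition (Díaz et al., 2026) or by the Kurdyka–Łojasiewicz (KŁ) property (Xia et al., 2026). All of these are guarantees for particular algorithms.

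Nonconvex oracle lower bounds have mostly concerned approximate stationarity with a nonconvex smooth term (Vavasis, 1993; Carmon et al., 2020; Hamaguchi et al., 2026). In (1), the unknown function is convex, and the nonconvex term is known and tied to the coordinate axes. We know of no earlier matching bounds for identifying the cell in this setting.

Several of our tools are borrowed. Hidden descending paths come from lower bounds for discrete local search (Aldous, 1983; Aaronson, 2006). Chains of affine functions and nested one-dimensional functions go back to Nemirovski and Yudin (1983), and Braun et al. (2017) analyze the latter against randomized methods. Local smoothing follows Guzmán and Nemirovski (2015). Bubeck et al. (2019) mask queries with a convex wall. Neighbourhood search is familiar in sparse optimization (Beck and Eldar, 2013). The new step is to combine a hidden path and many decoy convex problems in one convex loss, without creating a second critical point.

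### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, $e_i$ is a coordinate vector, and $\mathbf 1_S=\sum_{i\in S}e_i$. Vector inequalities are coordinatewise. The *neighbours* of $\mathbf m$ are the indices $\mathbf m\pm e_i$ that lie in $[M]^d$.

## 2 ROADMAP TO THE LOWER BOUND

Take $\lambda=b=1$. After a linear term is moved into the loss, capped-$\ell^1$ equals $-\sum_i(x_i-1)_+$ on the nonnegative orthant. Label a cell by the set $S$ of coordinates exceeding $1$. The convex loss

$$\max_S\Big[\sum_{i\in S}(x_i-1)+V_S\Big]$$

then gives each cell a flat floor at a prescribed small height $V_S$. Smoothing preserves height differences of order $\varepsilon\asymp1/L$. We use this freedom in three ways.

First, we hide a descending path with about $\Delta/\varepsilon$ stages. Its sets have at most four elements, so it stays in a small ball. Each stage ends at a random pair of coordinates, which is too hard to guess.

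Second, each stage offers about $d$ gates, and only one leads down. The height of a gate is the minimum of a separate convex problem, which costs about $LR$ queries to solve.

Third, we tilt each floor very slightly toward a lower neighbour. This removes all critical points but one. The tilt would reveal the path, so we conceal it behind a long binary search in one extra coordinate.

## 3 CONSTRUCTIONS

### 3.1 Construction of the Hard Loss

**Parameters.** Fix $r\ge1$, $0<\varepsilon\le10^{-6}/r$, an even $N$ with $2\le N\le1/(100\varepsilon)$, and $d\ge(r/\varepsilon)^5$. Set

$$n=\Big\lfloor\frac r{10\varepsilon}\Big\rfloor,\qquad\gamma=\frac1{\sqrt n},\qquad\mu=\frac\varepsilon{10},\qquad p=\Big\lfloor\frac d4\Big\rfloor,\qquad D=16000n^4,$$

$$\tau=\Big\lfloor\frac{np}{1000}\Big\rfloor,\qquad\bar h=200N\tau,\qquad\eta=20^{-\bar h}.$$

These choices give

$$r/\varepsilon\le20n,\qquad N\le n\le\tau,\qquad\gamma r\le1/200,\qquad\eta\le\min\{\varepsilon/100,\gamma\}.$$

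Write $x=(u,y,s)$, where $s$ is a scalar. The index set $I$ of $u$ consists of two blocks $A_0,A_1$ of size $p$ and blocks $B_1,\dots,B_N$ of size $D$. We write $A_j$ for $A_{j\bmod2}$. The remaining coordinates form $y$, and they include blocks $Y_1,\dots,Y_n$ of size $D$. All blocks are disjoint, which is possible because $d\ge10^5n^5$.

**Secrets.** Draw the following independently and uniformly:

- for each stage $j\in[N]$, indices $\alpha_j\in A_j$ and $\beta_j\in B_j$;
- for each stage $j$, each $a\in A_j$ and each $l\in[n]$, an index $\pi_{j,a,l}\in Y_l$;
- signs $\theta_1,\dots,\theta_{\bar h}\in\{\pm1\}$.

**Gates.** Let $\sigma_{j,a}=-1$ if $a=\alpha_j$, and $\sigma_{j,a}=1$ otherwise. Define

$$H_{j,a}(y)=\max\Big\{\sigma_{j,a}\varepsilon,\ \max_{l\in[n]}\big[(4-2l/n)\varepsilon-\gamma y_{\pi_{j,a,l}}\big]\Big\}.\tag2$$

Its minimum $\sigma_{j,a}\varepsilon$ is attained at $y^{j,a}=5\varepsilon\sqrt n\sum_le_{\pi_{j,a,l}}$. This vector has norm at most $r/2$ and entries in $[0,1/2]$.

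**Heights.** Let $\mathcal S=\{S\subseteq I:|S|\le4\}$, $T_0=\emptyset$, $T_j=\{\alpha_j,\beta_j\}$ and $v_j=-4j\varepsilon$. Define a convex function $V_S(y)$ for each $S\in\mathcal S$ by the following table.

| $S$ | $V_S(y)$ |
|---|---|
| $T_{j-1}\cup\{a\}$ with $j\in[N]$, $a\in A_j$ (a *gate*) | $v_{j-1}+H_{j,a}(y)$ |
| $T_{j-1}\cup T_j$ with $2\le j\le N$ | $v_{j-1}-2\varepsilon$ |
| $T_j\cup\{\beta_{j-1}\}$ with $2\le j\le N$ | $v_{j-1}-3\varepsilon$ |
| $T_j$ with $j\in[N]$ | $v_j$ |
| every other set | $\varepsilon\lvert S\rvert$ |

The sets in the first four rows are the *special sets of stage $j$*. The blocks that such a set meets determine its row and stage, so the table is unambiguous. Writing $V_S^*=\min V_S$, we have

$$-0.04\le V_S^*\le\varepsilon|S|,\qquad V_S(y)\le4\varepsilon+\gamma\|y\|,\qquad V_S(y)\le4\varepsilon\ \text{ if }y\ge0.\tag3$$

**Successors.** Each $S\in\mathcal S$ gets a successor $S'$. The hidden path starts with $\emptyset\to\{\alpha_1\}\to T_1$. For $j\ge2$ it continues as

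$$T_{j-1}\to T_{j-1}\cup\{\alpha_j\}\to T_{j-1}\cup T_j\to T_j\cup\{\beta_{j-1}\}\to T_j.$$

The successor of $T_N$ is itself. A gate $T_{j-1}\cup\{a\}$ with $a\ne\alpha_j$ has successor $T_{j-1}$. For every remaining set, delete its least element.

For $S\ne T_N$, the sets $S$ and $S'$ differ in one element, and $V^*_{S'}\le V^*_S-\varepsilon$. At most one of $S,S'$ is a gate. Let $y^S$ be the vector $y^{j,a}$ of that gate, or $0$ if neither is a gate. Then $y^S$ minimizes both $V_S$ and $V_{S'}$. Define

$$u^S_i=\begin{cases}1.05,&i\in S\cap S',\\1+\varepsilon/2,&i\in S'\setminus S,\\1-\varepsilon/2,&i\in S\setminus S',\\0,&\text{otherwise.}\end{cases}$$

**The concealed tilt.** Let $z_0=1/4$ and $z_h=z_{h-1}+\theta_h10^{-h}$. Put

$$\omega_h(s)=2^{-h}|s-z_h|-3\sum_{i=h+1}^{\bar h}20^{-i},\qquad\omega=\max_{0\le h\le\bar h}\omega_h.$$

For $h<\bar h$ we have $\omega_h(z_{\bar h})\le20^{-h}(1/9-3/20)<0$. Thus $\omega$ is convex, nonnegative and $1$-Lipschitz, and its only zero is $z_{\bar h}\in(0,1/2)$. The function

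$$\psi_S(x)=\eta\max\Big\{\omega(s),\ \frac\eta{6r}\big\|(u,y)-(u^S,y^S)\big\|\Big\}$$

is convex and nonnegative, and its only zero is $w^S=(u^S,y^S,z_{\bar h})$.

**Smoothing and the wall.** Define

$$\phi_S(x)=\sum_{i\in S}(u_i-1)+V_S(y)+\psi_S(x),\qquad\phi=\max_{S\in\mathcal S}\phi_S,$$

$$\Phi(x)=\min_w\Big\{\phi(w)+\frac{\|w-x\|^2}{2\mu}\Big\},$$

$$\nu(x)=\|u\|^2+\frac{\|y\|^2}{r^2}+20\sum_{i\notin I}\big(|x_i|-\tfrac12\big)_+^2,\qquad Q=100\nu-470.$$

The hard loss is built from the smoothed maximum

$$G(x)=\max_{0\le t\le1}\Big\{(1-t)\Phi(x)+tQ(x)-\frac{t^2}2\Big\}.\tag4$$

The definition of $\nu$ gives

$$\sum_{i:\,x_i\ge1}x_i\le\nu(x),\qquad\nu(x)<5\ \Longrightarrow\ \|x\|\le3r\ \text{ and }\ \{i:x_i\ge1\}\in\mathcal S.\tag5$$

### 3.2 Neighbouring Cell Search

Now let $f$ be any penalty satisfying Assumption 1(c). Choose $t_0>0$ so that, at every kink $q$ and for $0<t\le t_0$, the points $q\pm t$ lie in the two adjacent pieces and

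$$f(q+t)\le f(q)+\big(f'_+(q)+C/2\big)t,\qquad f(q-t)\le f(q)-\big(f'_-(q)-C/2\big)t.$$

Such a $t_0$ exists and depends only on $f$. Let

$$\kappa=\min\{J,\ C^2/(8L),\ Ct_0/4\},$$

omitting the terms for any type of endpoint that does not occur.

We use FISTA with step size $1/L$ (Beck and Teboulle, 2009; Beck, 2017, Theorem 10.34). Applied to a convex $L$-smooth function plus a proper closed convex function, its objective error after $k$ gradient queries is at most $2L\|x^{(0)}-\bar x\|^2/(k+1)^2$, for any minimizer $\bar x$.

**Algorithm 1 (Neighbouring Cell Search).**

1. Set $\mathbf m=P(x^{(0)})$, $v=F(x^{(0)})$ and $K=\lceil2\sqrt{LR^2/\kappa}\,\rceil$.
2. For each neighbour $\mathbf m'$ of $\mathbf m$, run $K$ steps of FISTA on $F_{\mathbf m'}$ from $x^{(0)}$. Let $v'$ be the final objective value.
3. If some neighbour has $v'\le v-\kappa/2$, set $(\mathbf m,v)=(\mathbf m',v')$ and return to step 2. Otherwise output $\mathbf m$.

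## 4 COMPLEXITY ANALYSIS

As in Yang and Li, a point $x$ is *critical* if $0\in\partial F(x)$, where $\partial$ is the limiting subdifferential. For (1), this means $-\partial_ig(x)\in\partial f(x_i)$ for all $i$ (Rockafellar and Wets, 1998, 8.8(c) and 10.5). Every local minimizer is critical.

The first two lemmas hold for every choice of the secrets. All proofs are in Appendix A.

**Lemma 4.1 (Regularity).** $G$ is convex and $\nabla G$ is $(15/\varepsilon)$-Lipschitz. We have $G\ge\Phi\ge0$ and $G(0)\le\eta$, and $G=\Phi$ wherever $\nu\le4.7$. If $\nu(x)\ge5$, then $G=Q-1/2$ near $x$ and $G(x)\ge5\nu(x)$.

**Lemma 4.2 (Each cell points to its successor).** For $S\in\mathcal S$, the function $G(x)-\sum_{i\in S}(x_i-1)$ has the unique minimizer $x^S=w^S+\mu\mathbf 1_S\ge0$. Its minimum is $V_S^*-\mu|S|/2$.

For $\nu(x)<5$, define $U(x)=\{i\in I:u_i>1/2\}$. For $\nu(x)\ge5$, put $U(x)=\emptyset$. In both cases $|U(x)|\le20$.

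**Lemma 4.3 (The path stays hidden).** Let a deterministic method query a local oracle for $G$, with random secrets.

(a) With probability at least $0.9$, none of its first $\lfloor N\tau/4\rfloor$ queries $x$ has $U(x)\supseteq T_j$ for any $j\ge N/2$.

(b) For each fixed $k\le\tau$, its $k$th query $x$ has $\alpha_1\in U(x)$ with probability at most $0.1$.

In the next two theorems, $c>0$ is an absolute constant and $x^{(0)}=0$.

**Theorem 4.4 (Lower bound for capped-$\ell^1$).** Let $f(t)=\lambda\min\{|t|,b\}$, and suppose

$$R\ge3b,\qquad0<\Delta\le\lambda b,\qquad L\ge10^7\max\Big\{\frac{\lambda R}{b^2},\frac{\lambda^2}\Delta\Big\},\qquad d\ge\Big(\frac{LR}\lambda\Big)^5.$$

Let a randomized method make at most $c\,dL^2\Delta R/\lambda^3$ local queries and output $\hat x$. There is an instance satisfying Assumption 1 with the following properties.

1. $F$ has exactly one critical point $x^*$, and $F(0)-F(x^*)\ge\Delta/50$.
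2. With probability at least $0.9$,
$$P(\hat x)\ne P(x^*)\qquad\text{and}\qquad F(\hat x)-F(x^*)>\tfrac12\big(F(0)-F(x^*)\big).$$

**Theorem 4.5 (Lower bound for the indicator penalty).** Let $f(t)=\lambda\mathbb 1\{t<b\}$, and suppose

$$R\ge3b,\qquad\Delta\ge2\lambda,\qquad L\ge10^{13}\frac{\lambda R^2}{b^4},\qquad d\ge\Big(\frac{LR^2}\lambda\Big)^{5/2}.$$

Let a randomized method make at most $c\,d\sqrt{LR^2/\lambda}$ local queries and output $\hat x$. There is an instance satisfying Assumption 1 with the following properties.

1. Exactly one critical point $x^*$ satisfies $F(x^*)\le F(0)$.
2. With probability at least $0.9$, $P(\hat x)\ne P(x^*)$ and $F(\hat x)-F(x^*)\ge\lambda$.

**Theorem 4.6 (Upper bound).** Under Assumption 1, Algorithm 1 stops after at most

$$1+4d\Big(1+\frac{2\Delta}\kappa\Big)\Big(1+\sqrt{\frac{LR^2}\kappa}\Big)$$

queries. For its output $\mathbf m$, the function $F_{\mathbf m}$ has a minimizer. Every such minimizer $x^*$ is a local minimizer of $F$, with $P(x^*)=\mathbf m$ and $F(x^*)\le F(x^{(0)})$. A further $k$ steps of FISTA on $F_{\mathbf m}$ from $x^{(0)}$ give

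$$F(x^{(k)})-F(x^*)\le\frac{2LR^2}{(k+1)^2}.$$

In the range of Theorem 4.4 we may take $C=\lambda$ and $t_0=b$, so $\kappa=\lambda^2/(8L)$. For the indicator penalty, $\kappa=\lambda$. Hence Theorem 4.6 matches Theorem 4.4 up to an absolute constant, and it matches Theorem 4.5 when $\Delta=O(\lambda)$.

**Proposition 4.7 (The effect of Assumption 2).** Suppose $f$ is continuous and Assumptions 1 and 2 hold. Then the gradients of $g$ at the $M-1$ points $(q_m,\dots,q_m)$ determine an index $\mathbf m$ with all the properties stated in Theorem 4.6.

**Remark 4.8.** PPGD makes at most three queries per iteration. Theorem 4.5 therefore also bounds its number of iterations, for any fixed step size. Our instances are semialgebraic and so have the KŁ property (see Bolte et al., 2014). Assuming that property without uniform constants cannot shorten the burn-in.

**Remark 4.9.** The lower bounds concern cells and objective values. They do not concern approximate stationarity, since the tilts are exponentially small. Some lower bound on $d$ is also necessary: if Algorithm 1 stores its results, it solves at most $3^d$ subproblems for capped-$\ell^1$, which costs $O(L)$ when the other parameters are fixed.

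## 5 CONCLUSION

In the high-dimensional ranges of Theorems 4.4 and 4.5, with the other parameters fixed, the optimal burn-in is $\Theta(dL^2)$ for capped-$\ell^1$ and $\Theta(d\sqrt L)$ for the indicator penalty. No method improves by more than a constant factor on testing neighbouring cells one at a time. We have not determined the optimal dependence on $\Delta$ when $\Delta\gg\lambda b$ for capped-$\ell^1$, or when $\Delta\gg\lambda$ for the indicator penalty. The smallest dimension in which the bounds hold also remains open.

## A PROOFS

### A.1 Proof of Lemma 4.1

The function $\phi$ is convex and $3$-Lipschitz, and $\phi\ge\phi_\emptyset\ge0$. Its Moreau envelope $\Phi$ is therefore convex and $3$-Lipschitz, has a $(1/\mu)$-Lipschitz gradient, and satisfies $0\le\Phi\le\phi$.

By (4), $G$ is convex and $G\ge\Phi$. The maximizer $t(x)$ in (4) is $Q(x)-\Phi(x)$ clipped to $[0,1]$, and

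$$\nabla G=(1-t)\nabla\Phi+t\nabla Q.$$

If $\nu\le4.7$, then $Q\le0$, so $G=\Phi$. In particular $G(0)\le\phi(0)\le\eta$.

If $\nu\ge5$, then $Q\ge6\nu$. By (3) and $u_i-1\le u_i^2/4$, we also have

$$\phi\le\nu/4+4\varepsilon+\gamma r\sqrt\nu+\eta(1+\sqrt\nu)\le\nu.$$

Hence $Q-\Phi>1$. It follows that $G=Q-1/2$ nearby and that $G\ge5\nu$.

The function $\nu$ is nonnegative and has a $42$-Lipschitz gradient, so $\|\nabla\nu\|^2\le84\nu$. On the convex set $\{\nu\le5\}$ we therefore have $\|\nabla Q-\nabla\Phi\|\le2103$, and $t$ is $2103$-Lipschitz. On this set the Lipschitz constant of $\nabla G$ is at most

$$\max\{10/\varepsilon,4200\}+2103^2\le15/\varepsilon.$$

On $\{\nu\ge5\}$ we have $\nabla G=\nabla Q$. Splitting any segment into at most three parts gives the global bound. ∎

### A.2 Proof of Lemma 4.2

We first show that $\phi(w^S)=\phi_S(w^S)$. Let $W\in\mathcal S$ with $W\ne S$, and note that $\psi_W(w^S)\le\eta$.

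If $W=S'$, the linear part of $\phi_W$ exceeds that of $\phi_S$ by $\varepsilon/2$ at $w^S$, while the height is lower by at least $\varepsilon$. Thus $\phi_W(w^S)<\phi_S(w^S)$.

Otherwise, $W$ omits an element of $S\cap S'$ or contains an element outside $S\cup S'$. Either lowers the linear part by at least $0.05$. By (3),

$$\phi_W(w^S)-\phi_S(w^S)\le-0.05+\varepsilon/2+(4\varepsilon+0.04)+\eta<0.$$

Put $\Lambda(x)=\sum_{i\in S}(x_i-1)$. We have $\phi-\Lambda\ge V_S^*+\psi_S$, with equality at $w^S$. So $w^S$ is the unique minimizer of $\phi-\Lambda$, with value $V_S^*$. Completing the square gives

$$\Phi(x)-\Lambda(x)=\min_w\Big\{\phi(w)-\Lambda(w)+\frac{\|x-w-\mu\mathbf 1_S\|^2}{2\mu}\Big\}-\frac{\mu|S|}2.$$

This proves the lemma with $\Phi$ in place of $G$. Finally, $|S\cap S'|\le3$ gives

$$\nu(x^S)\le3(1.05+\mu)^2+(1+\varepsilon)^2+1/4<4.7.$$

By Lemma 4.1, $G\ge\Phi$ with equality at $x^S$, and the claim follows. ∎

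### A.3 Proof of Lemma 4.3

We first describe what a single query can reveal. For $\nu(x)<5$, let $Z(x)$ be the set of indices $i$ of $y$ with $\gamma|y_i|>\varepsilon/(2n)$. Since $\|y\|^2\le5r^2$,

$$|Z(x)|\le20n(r/\varepsilon)^2\le8000n^3.$$

Let $h(s)$ be the least $h<\bar h$ with $|s-z_h|\ge10^{-h}/2$, and put $h(s)=\bar h$ if there is none. Let $\mathcal B(x)$ be the set of $x'=(u',y',s')$ with

$$\|x'-x\|\le1,\qquad\|u'-u\|_\infty\le\varepsilon,\qquad\gamma\|y'-y\|_\infty\le\frac\varepsilon{2n},\qquad|s'-s|\le\eta.$$

**Lemma A.1.** Suppose $\nu(x)<5$ and $h(s)<\bar h$.

(i) The restriction of $\phi$ to $\mathcal B(x)$ determines $G$ near $x$.

(ii) On $\mathcal B(x)$,

$$\phi(x')=\eta\max_{h\le h(s)}\omega_h(s')+\max_{S\in\mathcal S,\ S\subseteq U(x)}\Big[\sum_{i\in S}(u'_i-1)+V_S(y')\Big].$$

(iii) Let $\ell\in[n]$, and suppose $\pi_{j,a,l}\notin Z(x)$ for all $l\ge\ell$. Then on $\mathcal B(x)$, the function $H_{j,a}$ is the maximum of the affine terms $l=1,\dots,\ell$ in (2).

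*Proof.* (i) The minimizer defining $\Phi(x)$ is $x-\mu\xi$ for some subgradient $\xi$ of $\phi$. We have $\|\xi\|\le3$. The entries of $\xi$ are bounded in absolute value by $2$ in $u$, by $2\gamma$ in $y$, and by $\eta$ in $s$. Since $2\gamma^2\mu=\varepsilon/(5n)$, the minimizer lies in the interior of $\mathcal B(x)$. The proximal map is continuous, so the minimization may be restricted to $\mathcal B(x)$ at all points near $x$. The function $Q$ involves no secrets.

(ii) For every $h<\bar h$, the triangle inequality gives

$$\omega_h(s')-\omega_{h+1}(s')\ge2^{-h-1}\big(|s'-z_h|-0.4\cdot10^{-h}\big).$$

On $\mathcal B(x)$, the inequality $|s'-z_h|\ge0.4\cdot10^{-h}$ holds at $h=h(s)$. It passes from $h$ to $h+1$ because $|z_{h+1}-z_h|=10^{-h-1}$. Thus $\omega(s')=\max_{h\le h(s)}\omega_h(s')$, and

$$\omega(s')\ge20^{-h(s)}(0.4-3/19)\ge\eta.$$

Also $\|(u',y')-(u^S,y^S)\|\le2\sqrt5\,r+1\le6r$. Hence $\psi_S(x')=\eta\,\omega(s')$ for every $S$.

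By (3), all heights lie in $[-0.04,0.02]$ on $\mathcal B(x)$. If $S\not\subseteq U(x)$, then $\phi_{S\cap U(x)}-\phi_S\ge1/2-\varepsilon-0.06>0$ there. Such a set does not attain the maximum.

(iii) For $l\ge\ell$ we have $\gamma|y'_{\pi_{j,a,l}}|\le\varepsilon/n$. The constant terms in (2) decrease in steps of $2\varepsilon/n$, so term $\ell$ is at least every later term. It is also at least $2\varepsilon-\varepsilon/n\ge\sigma_{j,a}\varepsilon$. ∎

We now prove Lemma 4.3 in three steps. Extend the method arbitrarily, so that it issues a next query after every sequence of answers.

**Step 1: a simulator.** The simulator runs through stages $j=1,\dots,N$. When stage $j$ begins, all secrets of earlier stages have been disclosed, and each $a\in A_j$ has a counter $\ell_a=0$. On a query $x$, the simulator does the following.

1. If $\nu(x)<5$, it discloses $\theta_1,\dots,\theta_{h(s)}$.
2. It updates each $a\in U(x)\cap A_j$ with $\ell_a<n$. If some $\pi_{j,a,l}$ with $l>\ell_a$ lies in $Z(x)$, it sets $\ell_a=n$. Otherwise it increases $\ell_a$ by one. It then discloses $\pi_{j,a,l}$ for all $l\le\ell_a$.
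3. If $\ell_{\alpha_j}=n$, or if this is the $\tau$th query of the stage, it discloses all secrets of stage $j$ and ends the stage.

Call a query in stage $j$ *lucky* if $\nu(x)<5$ and either $h(s)=\bar h$ or $U(x)\supseteq T_i$ for some $i\ge j$.

For a query that is not lucky, the disclosed data determine the true answer. If $\nu(x)\ge5$, this follows from Lemma 4.1. Otherwise, every special set inside $U(x)$ belongs to an earlier stage or is a gate of stage $j$, because every other special set contains some $T_i$ with $i\ge j$. For a gate of stage $j$ inside $U(x)$, there are two cases after the update.

- If $\ell_a<n$, Lemma A.1(iii) applies with $\ell=\ell_a$.
- If $\ell_a=n$, all its indices are known. So is $\sigma_{j,a}$, since either $\alpha_j$ has been disclosed or $a\ne\alpha_j$.

Lemma A.1(i) and (ii) now give the answer.

The simulator always answers by this formula, without checking whether $U(x)$ contains some $T_i$ with $i\ge j$. If $\nu(x)<5$ and $h(s)=\bar h$, it gives a fixed default answer. It never consults the secrets of later stages. Its queries agree with those of the true run up to and including the first lucky query. The whole simulation has at most $N\tau$ queries.

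**Step 2: the signs.** Suppose $k$ signs have been disclosed. Disclosure stops by a rule that depends only on the signs already read, so the others remain independent and uniform.

The event $h(s)>k+i$ requires $|s-z_h|<10^{-h}/2$ for $h=k+1,\dots,k+i$. Given $z_{h-1}$, at most one value of $\theta_h$ satisfies this inequality. The event therefore has probability at most $2^{-i}$. Summing over $i\ge0$, each query discloses at most two new signs in expectation. By Markov's inequality, all $\bar h$ signs are disclosed with probability at most $2N\tau/\bar h=0.01$.

**Step 3: the stages.** Condition on the history before stage $j$. Consider the *blind run* of that stage, which lasts exactly $\tau$ queries, never tests whether $\ell_{\alpha_j}=n$, and uses $\sigma_{j,a}=1$ for every $a$. The blind run is independent of $(\alpha_i,\beta_i)_{i\ge j}$. The queries of the simulated stage form an initial segment of its queries.

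Consider an update of $\ell_a$ in the blind run. Given the past, each undisclosed $\pi_{j,a,l}$ is uniform on $Y_l$ with the sets $Z$ from earlier updates of $\ell_a$ removed. There were at most $n$ such updates, so at least $8000n^4$ values remain. The blocks $Y_l$ are disjoint. Hence the current set $Z$ contains an undisclosed index of this gate with probability at most

$$\frac{|Z|}{8000n^4}\le\frac1n.$$

The expected increase of $\ell_a$ is therefore at most $2$.

Each query updates at most $20$ counters. The expected number of counters that reach $n$ is thus at most $40\tau/n$. Call the simulated stage *short* if it has fewer than $\tau$ queries. This requires $\ell_{\alpha_j}$ to reach $n$ in the blind run. By independence,

$$\Pr[\text{stage }j\text{ is short}]\le\frac{40\tau}{np}\le0.04.$$

Also by independence, a blind query has $U\supseteq T_i$ for some $i\ge j$ with conditional probability at most

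$$\sum_{i\ge j}\frac{|U\cap A_i|}p\cdot\frac{|U\cap B_i|}D\le\frac{400}{pD}.$$

Summing over all queries and stages gives at most $400N\tau/(pD)<0.01$. Together with Step 2, a lucky query occurs with probability at most $0.02$.

For (a), Markov's inequality shows that more than $N/4$ of the first $N/2$ stages are short with probability at most $0.08$. So, with probability at least $0.9$, those stages contain at least $N\tau/4$ queries and no query is lucky. This proves (a).

For (b), outside an event of probability at most $0.06$, stage 1 is not short and no query is lucky. The $k$th true query is then the $k$th blind query. The latter has $\alpha_1\in U$ with probability at most $20/p<0.04$. ∎

### A.4 Proof of Theorem 4.4

Apply Section 3.1 with

$$\varepsilon=\frac{15\lambda}{Lb},\qquad r=\frac R{3b},\qquad N=2\Big\lfloor\frac\Delta{200\varepsilon\lambda b}\Big\rfloor.$$

The hypotheses imply all the requirements of that section, and $r/\varepsilon=LR/(45\lambda)$. We work with the normalized problem

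$$g(x)=G(x)-\sum_ix_i,\qquad f(t)=\min\{|t|,1\}.$$

The required instance is $\lambda b\,F(x/b)$. Its loss is convex and $L$-smooth by Lemma 4.1.

**Step 1: the level set.** We have $f(t)-t\ge-(t-1)_+$, with equality for $t\ge0$. Hence

$$F(x)\ge G(x)-\sum_i(x_i-1)_+,\qquad\text{with equality if }x\ge0.\tag6$$

By (5) and Lemma 4.1, $F\ge4\nu$ wherever $\nu\ge5$, while $0\le F(0)\le\eta$. So $F$ is coercive, and $\{F\le F(0)\}$ lies in $\{\nu<5\}$. In particular, it lies in the ball of radius $3r$.

**Step 2: the critical points.** Let $x$ be critical and put $\xi=\nabla G(x)$, so that $\xi_i\in1-\partial f(x_i)$. We always have $\partial f\subseteq[-1,1]$. Moreover, $\partial f$ equals $\{1\}$ on $(0,1)$, the two-point set $\{0,1\}$ at $1$, and $\{0\}$ on $(1,\infty)$.

Let $S=\{i:x_i>0,\ \xi_i=1\}$. Then

$$x_i\ge1\ \text{ for }i\in S,\qquad x_i\le1\ \text{ for }i\notin S.\tag7$$

The vector $\xi-\mathbf 1_S$ is nonnegative and is supported on $\{i:x_i\le0\}$. Convexity and (5) give

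$$G(x)-G(0)\le\langle\xi,x\rangle\le\sum_{i\in S}x_i\le\nu(x).$$

By Lemma 4.1 this forces $\nu(x)<5$, so $S\in\mathcal S$. Since $x^S\ge0$,

$$G(x^S)\ge G(x)+\langle\xi,x^S-x\rangle\ge G(x)+\langle\mathbf 1_S,x^S-x\rangle.$$

The uniqueness in Lemma 4.2 gives $x=x^S$.

Suppose $S\ne T_N$, and let $i$ be the element in which $S$ and $S'$ differ. If $i\notin S$, then $x_i=1+\varepsilon/2>1$. If $i\in S$, then $x_i=1-\varepsilon/2+\mu<1$. Both contradict (7).

A global minimizer exists and is critical. So $x^*=x^{T_N}$ is the only critical point. By (6) and Lemma 4.2, $F(x^*)=-4N\varepsilon-\mu$, and hence

$$4N\varepsilon\le F(0)-F(x^*)\le(4N+1)\varepsilon.$$

After rescaling, this gap lies in $[\Delta/50,\Delta]$. Thus Assumption 1 and part 1 hold for all secrets.

**Step 3: the number of queries.** Call an output $\hat x$ *successful* if it violates either conclusion of part 2. Put $S=\{i:\hat x_i>1\}$. We claim that success implies $S\in\mathcal S$ and $S\supseteq T_j$ for some $j\ge N/2$.

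If $P(\hat x)=P(x^*)$, then $S=T_N$. Suppose instead that $\hat x$ halves the gap. Then $\nu(\hat x)<5$, so $S\in\mathcal S$. By (6) and Lemma 4.2, $F(\hat x)\ge V_S^*-2\mu$. The table of heights shows that $S$ contains some $T_j$, with $j\ge0$, such that $V_S^*\ge v_j-\varepsilon$. If $j\le N/2-1$, then

$$F(\hat x)-F(x^*)\ge(2N+3)\varepsilon-\mu>\tfrac12(4N+1)\varepsilon,$$

a contradiction. This proves the claim.

Fix the method's random bits and append the query $\mathbf 1_S$ to its run. On success, $U(\mathbf 1_S)=S$. By Lemma 4.3(a), a method with at most $\lfloor N\tau/4\rfloor-1$ queries succeeds with probability at most $0.1$ over the secrets. Averaging over the random bits gives one choice of secrets on which the randomized method succeeds with probability at most $0.1$.

Finally,

$$N\ge\frac{L\Delta}{3000\lambda^2},\qquad n\ge\frac{LR}{900\lambda},\qquad\tau\ge\frac{nd}{10^4}.$$

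Hence $\lfloor N\tau/4\rfloor-1\ge c\,dL^2\Delta R/\lambda^3$ for an absolute $c>0$. ∎

### A.5 Proof of Theorem 4.5

Apply Section 3.1 with

$$\varepsilon=\sqrt{\frac{75\lambda}{Lb^2}},\qquad r=\frac R{3b},\qquad N=2.$$

Its requirements hold, and $r/\varepsilon=\sqrt{LR^2/(675\lambda)}$. Use the normalized problem

$$F(x)=\frac5\varepsilon G(x)+d-|S(x)|,\qquad S(x)=\{i:x_i\ge1\}.$$

The required instance is $\lambda F(x/b)$, whose loss is convex and $L$-smooth. We have $d\le F(0)\le d+0.05$.

If $\nu(x)\ge5$, then (5) and Lemma 4.1 give $F(x)\ge d+\nu(x)$. This proves coercivity and the radius bound.

Suppose $\nu(x)<5$ and $S(x)$ contains some $i\ne\alpha_1$. Then $V^*_{\{i\}}=\varepsilon$, so Lemma 4.2 gives $G(x)\ge\varepsilon-\mu/2$. Since $|S(x)|\le4$, we get $F(x)\ge d+0.75$. Consequently, $F(x)\le F(0)$ forces $S(x)\subseteq\{\alpha_1\}$, and $F(x)<d$ forces $S(x)=\{\alpha_1\}$.

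By Lemma 4.2, $x^*=x^\emptyset$ is the unique minimizer of $G$. It has $G(x^*)=0$, $x^*_{\alpha_1}>1$ and $S(x^*)=\{\alpha_1\}$. Thus $\min F=F(x^*)=d-1$, which proves the gap bound.

Let $x$ be critical with $F(x)\le F(0)$. The subdifferential of the normalized penalty is $(-\infty,0]$ at $1$ and $\{0\}$ elsewhere. So $\nabla G(x)=te_{\alpha_1}$ with $t\ge0$, and $t=0$ unless $x_{\alpha_1}=1$. Convexity gives $G(x^*)\ge G(x)$, so $x=x^*$.

If an output violates either conclusion of part 2, then $S(\hat x)=\{\alpha_1\}$. Pad the run to $\tau-1$ queries and append the query $\mathbf 1_{S(\hat x)}$. By Lemma 4.3(b) and averaging, there is a choice of secrets on which $S(\hat x)=\{\alpha_1\}$ has probability at most $0.1$. Finally, $\tau-1\ge c\,d\sqrt{LR^2/\lambda}$. ∎

### A.6 Proof of Theorem 4.6

The next lemma adapts the observation of Yang and Li that crossing an endpoint yields a fixed decrease. At a minimizer of a cell, the optimality condition takes the place of Assumption 2.

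**Lemma A.2.** Let $x$ minimize $F_{\mathbf m}$. Either some neighbour satisfies $F^*_{\mathbf m'}\le F^*_{\mathbf m}-\kappa$, or $P(x)=\mathbf m$ and $x$ is a local minimizer of $F$.

*Proof.* Suppose $x_i$ equals the right endpoint $q$ of $\mathcal R_{m_i}$, and let $\mathbf m'=\mathbf m+e_i$. Left endpoints are symmetric.

If $q$ is a kink, optimality gives $\partial_ig(x)+f'_-(q)\le0$. For $t=\min\{C/(2L),t_0\}$,

$$F_{\mathbf m'}(x+te_i)-F_{\mathbf m}(x)\le\big(\partial_ig(x)+f'_+(q)+C/2\big)t+\frac{Lt^2}2\le-\frac{Ct}4\le-\kappa.$$

If $\bar f_{m_i+1}(q)\le\bar f_{m_i}(q)-J$, then $F_{\mathbf m'}(x)\le F_{\mathbf m}(x)-\kappa$.

In the remaining case, $\bar f_{m_i+1}(q)\ge\bar f_{m_i}(q)+J$. Since $f=\min_m\bar f_m$, the point $q$ belongs to $\mathcal R_{m_i}$, and $f$ jumps up on leaving that piece.

If every endpoint touched by $x$ is of this last type, then $P(x)=\mathbf m$. Points $x'$ in the cell satisfy $F(x')=F_{\mathbf m}(x')\ge F(x)$. Points outside it satisfy $F(x')\ge F(x)+J-o(1)$ as $x'\to x$. So $x$ is a local minimizer. ∎

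Algorithm 1 maintains $\inf F\le F^*_{\mathbf m}\le v\le F(x^{(0)})$. It therefore executes step 2 at most $1+2\Delta/\kappa$ times. Each execution costs at most $2d(K+1)$ queries, which gives the stated bound.

If $F^*_{\mathbf m'}\le F(x^{(0)})$, then $F_{\mathbf m'}$ has a minimizer within distance $R$ of $x^{(0)}$. This follows from Assumption 1, because $F_{\mathbf m'}$ is closed and $F_{\mathbf m'}\ge F$. The FISTA bound then gives $v'\le F^*_{\mathbf m'}+\kappa/2$.

A neighbour with $F^*_{\mathbf m'}\le F^*_{\mathbf m}-\kappa$ would thus have $v'\le v-\kappa/2$, and the algorithm would not stop. At termination, the second alternative of Lemma A.2 therefore holds for every minimizer of $F_{\mathbf m}$. The final rate follows from the FISTA bound and $F\le F_{\mathbf m}$. ∎

### A.7 Proof of Proposition 4.7

All endpoints are kinks. A hyperplane is connected, so Assumption 2 implies that each function $\partial_ig+f'_\pm(q_m)$ has constant sign on $\{x_i=q_m\}$. The query at $(q_m,\dots,q_m)$ reveals these signs for all $i$.

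Say that coordinate $i$ *exits piece $m$ to the right* if $\partial_ig+f'_-(q_m)<0$ on this hyperplane. Say that it *exits piece $m+1$ to the left* if $\partial_ig+f'_+(q_m)>0$ there. Both cannot hold, because $f'_-(q_m)>f'_+(q_m)$.

Start at $\mathbf m=P(x^{(0)})$ and move coordinates along exits. No coordinate can reverse direction, so the process stops at an index with no exits.

No move increases $F^*_{\mathbf m}$. To see this, suppose coordinate $i$ exits through $q$, and let $z$ minimize $F_{\mathbf m}$ on $\{x_i=q\}$. The optimality conditions for $F_{\mathbf m}$ are coordinatewise. They hold at $z$ in every other coordinate, and the exit inequality supplies the condition in coordinate $i$. So $z$ minimizes $F_{\mathbf m}$, and the new index $\mathbf m'$ satisfies

$$F^*_{\mathbf m'}\le F_{\mathbf m'}(z)=F^*_{\mathbf m}.$$

At the final index, no minimizer of $F_{\mathbf m}$ has a coordinate at an endpoint, since optimality and Assumption 2 would give an exit. Every minimizer is therefore interior to the cell. It is a local minimizer of $F$ with value at most $F(x^{(0)})$, and the rate follows as in Section A.6. ∎
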